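# On the Expressive Power of Subgraph Graph Neural Networks for Planar Graphs with Bounded Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-hop subgraph graph neural network (GNN) keeps one state per vertex and updates it from the ball of radius $k$ around that vertex. Under a separability assumption, these networks are known to be universal on connected graphs with no cycle longer than $2k+1$. Meshes and large fused ring systems violate this condition, although their individual rings are small. We determine, up to a constant factor, the radius needed on planar graphs. If rings have length at most $\rho$ and there is no rotationally symmetric tube with $t$ cross-sections, then radius $10(t+4)\rho$ gives universal approximation, and radius $\Omega(t\rho)$ is necessary. No assumption is made on separability, degrees, treewidth, or the longest cycle. We also show what can be lost when long tubes are present: two indistinguishable graphs differ only by cutting such tubes and gluing them back through reflections.

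## 1 Introduction

Graph neural networks are a standard tool for learning on molecules, meshes, and other sparse structures. The functions that an architecture can approximate are governed by the graphs it can tell apart. For message-passing GNNs, this separation power equals that of the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019), which already confuses two fused hexagons with two pentagons joined by an edge.

Subgraph GNNs (Zhang & Li, 2021; Zhao et al., 2022) repair such failures by letting each vertex inspect the subgraph within distance $k$. Choosing $k$ is then the basic design question. Chen, Zhang, and Wang (2025) related it to cycle length. They proved universality on connected graphs whose cycles all have length at most $2k+1$, assuming for $k\ge2$ that vertices at distance $k$ from a common vertex receive distinct stable colors.

Their hypothesis places every block of the graph inside a single ball. For a graphene flake or a triangulated sphere, it therefore asks for a radius that grows with the graph. One would hope instead that the radius depends only on the rings from which the graph is assembled. For this to hold, single-vertex states must determine how many overlapping local views fit together. We prove that they do on planar graphs, apart from one kind of obstruction.

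**Our contributions.**

- We prove that $k$-hop subgraph GNNs are universal on planar graphs with ring size at most $\rho$ and no symmetric tube of length $t$, once $k\ge10(t+4)\rho$. The architecture is exactly that of Chen et al. (2025).
- Without any assumption on tubes, we prove that the same radius determines a planar graph of ring size at most $\rho$, within that class, up to reflections at cross-sections of long tubes.
- We show that the dependence on $t\rho$ is optimal up to a constant factor.

**Organization.** Section 2 gives the motivation and the definitions. Section 3 states the results and discusses related work, and Section 4 concludes. All proofs are in the appendices.

## 2 Subgraph graph neural networks and planar graphs

### 2.1 Motivation

Stack many triangular prisms into a tube, and decorate each end with a three-bladed pinwheel. The two pinwheels may turn in the same direction or in opposite directions. In both cases, a rotation permutes the three vertices of each cross-section, so these vertices always have equal states. Equal states cannot record a direction of turning. The two graphs are therefore indistinguishable unless one ball contains parts of both pinwheels.

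Thus small rings alone do not suffice. Our main theorem says that long symmetric tubes are the only further difficulty.

### 2.2 $k$-hop subgraph GNNs and the associated WL test

We use the setting of Chen et al. (2025). Let $\mathcal G_{n,m}$ be the space of pairs $(G,H)$, where $G$ is a simple graph on $n$ vertices and $H$ assigns a feature in $\mathbb R^m$ to each vertex. Isomorphisms must preserve features. Write $\mathcal N_k(v)$ for the set of vertices within distance $k$ of $v$.

After a vertex-wise embedding of the features, each layer computes

$$h_v^{(l)}=f^{(l)}\Big(h_v^{(l-1)},\,g^{(l)}\big((G,h^{(l-1)})_{v,k}\big)\Big).$$

Here $(G,h)_{v,k}$ is the subgraph induced by $\mathcal N_k(v)$, rooted at $v$ and carrying the states $h$. The functions $f^{(l)}$ and $g^{(l)}$ are continuous, and $g^{(l)}$ is isomorphism-invariant. A continuous readout of the summed final states gives the class $\mathcal F_k$. A continuous readout of each final state gives the class $\mathcal F_{k,v}$.

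The $k$-hop subgraph WL test starts from the features and repeatedly recolors each vertex by the isomorphism type of its colored rooted ball. We run it on the disjoint union of two inputs until the partition stabilizes. The inputs are *indistinguishable* if they have the same multiset of stable colors.

### 2.3 Rings, tubes, and flips

**Definition 2.1 (Ring size).** A planar graph has *ring size at most $\rho$* if each of its blocks has a plane drawing whose bounded faces all have length at most $\rho$. We call these faces *rings*.

The unbounded face may be arbitrarily long. Benzenoids and fullerenes have ring size at most 6, and triangulated discs and spheres have ring size 3.

For a vertex set $C$, let $\partial C$ be its set of neighbors outside $C$. The *torso* $G\langle U\rangle$ has vertex set $U$. Two vertices are adjacent in it if they are adjacent in $G$, or if both lie in $\partial C$ for some component $C$ of $G-U$.

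Two vertices are *inseparable* if no set of at most two other vertices separates them. A *3-connected component* $K$ is the torso on a maximal set of at least four pairwise inseparable vertices. We use the following classical facts (Tutte, 1966; Diestel, 2017).

- The graph $K$ is 3-connected, and every component of $G-V(K)$ has at most two neighbors in $K$. Distinct 3-connected components share at most two vertices.
- If $G$ is planar, then $K$ has a unique drawing on the sphere, up to homeomorphism. Its faces are its induced non-separating cycles.

An edge $ab$ of $K$ *represents* the edge $ab$ of $G$, if present, together with all components $C$ of $G-V(K)$ with $\partial C=\{a,b\}$.

**Definition 2.2 (Tube).** A *tube of length $t\ge2$* is a sequence of edge-disjoint cycles $Z_1,\dots,Z_t$ in a 3-connected component that bound nested discs and satisfy the following condition. For each $i<t$, the band between $Z_i$ and $Z_{i+1}$ has an automorphism that preserves features and orientation, maps each of the two cycles to itself, and has at most two vertex orbits on each.

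This is a strong symmetry requirement. Graphs without a $K_4$ minor have no tubes. A band in the hexagonal lattice has rotations of order at most six, so benzenoids have only tubes of bounded length.

**Definition 2.3 (Flip).** Let $Z$ be a cycle of a 3-connected component $K$, and let $\pi$ be a feature-preserving reflection of $Z$. To *flip along $Z$*, choose one side of $Z$. Every edge of $K$ strictly on that side that ends at a vertex $z\in Z$ is reattached at $\pi(z)$, together with the subgraph it represents.

## 3 Expressive power of $k$-hop subgraph GNNs on planar graphs

### 3.1 Universal approximation

**Theorem 3.1.** *Let $\rho\ge3$, $t\ge2$, and $k\ge10(t+4)\rho$. Let $\mathbb P$ be a Borel probability measure on $\mathcal G_{n,m}$ concentrated on planar graphs with ring size at most $\rho$ and no tube of length $t$. Fix $\epsilon,\delta>0$.*

*(i) Every continuous permutation-invariant $\Phi:\mathcal G_{n,m}\to\mathbb R$ admits $F\in\mathcal F_k$ with*
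$$\mathbb P\big[|F(G,H)-\Phi(G,H)|>\delta\big]<\epsilon.$$

*(ii) If $G$ is also almost surely connected, then every continuous permutation-equivariant $\Phi_v:\mathcal G_{n,m}\to\mathbb R^n$ admits $F_v\in\mathcal F_{k,v}$ with*
$$\mathbb P\big[\|F_v(G,H)-\Phi_v(G,H)\|_2>\delta\big]<\epsilon.$$

Appendix A derives this from the following separation theorem, which allows tubes of any length.

**Theorem 3.2.** *Let $\rho\ge3$, $t\ge2$, and $k\ge10(t+4)\rho$. Suppose that $(G,H)$ and $(\hat G,\hat H)$ are planar, have ring size at most $\rho$, and are indistinguishable by the $k$-hop subgraph WL test. Then $(G,H)$ becomes isomorphic to $(\hat G,\hat H)$ after flips along non-crossing cycles, each of which carries at most two stable colors and belongs to a tube of length $t$ in $(G,H)$.*

*If both graphs are connected, the isomorphism can be chosen to take any given vertex to any given vertex of the same stable color. In particular, if $(G,H)$ has no tube of length $t$, these conclusions hold with no flips.*

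We outline the proof, which is given in Appendix B. On a 3-connected component, we classify vertex-edge-face incidences by their views of depth $j$. The symmetry of the view at a vertex can decrease only three times as $j$ grows. Together with planarity, this gives a depth at which neighboring views fit together uniquely, except across certain non-crossing two-colored cycles. Cutting along these cycles leaves pieces that are determined exactly. The classification of finite rotation groups then forces the cuts to line up into tubes. Separators of size at most two cause no further loss, because their two vertices are either distinguished by a neighbor or interchangeable.

We close this subsection with related work. Planar graphs are identified by the 3-dimensional WL test (Kiefer et al., 2019), and a recent preprint lowers the dimension to two (García et al., 2026). These tests keep states on all triples or pairs of vertices, including distant ones. Complete architectures for planar and outerplanar graphs use global decompositions (Dimitrov et al., 2023; Bause et al., 2025). Coste et al. (2026) show that color refinement distinguishes connected outerplanar graphs once a root is marked, and De Santis et al. (2027) study tests that receive an embedding as input. The networks in Theorem 3.1 receive no root, embedding, or global decomposition. Their local isomorphism problems are tractable, since balls in planar graphs are planar (Hopcroft & Wong, 1974).

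Several ideas in the proof are borrowed. Waiting for local symmetry groups to stabilize comes from the local theorem for crystals (Delone et al., 1976). Extending maps along flags is the method of Delaney–Dress symbols (Dress, 1987), and Georgakopoulos (2017) proved a related local-to-global theorem for infinite vertex-transitive planar graphs. Kiefer and Neuen (2022) studied the subgraphs formed by color classes of the 2-dimensional test on planar graphs. Flips are relatives of Tutte's (1974) rotor reflections, and our final reduction follows the general pattern of planar isomorphism algorithms.

### 3.2 Optimality of the radius

**Theorem 3.3.** *Let $\rho\ge5$, $t\ge2$, and $1\le k\le t\rho/125$. There are two non-isomorphic connected planar graphs with vertex features, each with ring size at most $\rho$ and no tube of length $t$, that the $k$-hop subgraph WL test does not distinguish.*

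The proof is in Appendix C. Theorems 3.1 and 3.3 together show that the radius required for universality is $\Theta(t\rho)$.

## 4 Conclusion

On planar graphs, the radius that a subgraph GNN needs is governed by the ring size and the length of symmetric tubes. Once these are bounded, a fixed radius works for all graph sizes, degrees, and cycle lengths. When tubes are too long, only the relative position of their ends can be lost.

The results have limitations. The constants are not optimized and are too large to prescribe a practical radius. Theorem 3.2 assumes that both graphs belong to the class, and it does not assert that every flip goes undetected. It would be interesting to find the best constants and the corresponding obstructions on other surfaces.

## A Proof of Theorem 3.1

By inner regularity, there is a compact permutation-invariant set $\mathcal X$ of inputs satisfying the hypotheses, with $\mathbb P[\mathcal X]>1-\epsilon$.

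On two fixed inputs, each layer encounters only finitely many isomorphism types of rooted balls with states. Choosing continuous functions that are injective on these types gives a network that reproduces the stable coloring. One-hot final states let the sum readout recover the color multiset.

Running networks in parallel shows that $\mathcal F_k$ is an algebra containing the constants. By Theorem 3.2, it separates the points of the compact Hausdorff space $\mathcal X/S_n$. The Stone–Weierstrass theorem gives (i).

For (ii), regard an equivariant function as a real function on $(\mathcal X\times\{1,\dots,n\})/S_n$. The class $\mathcal F_{k,v}$ is a unital algebra on this space, and it separates points by the second part of Theorem 3.2. Uniform approximation within $\delta/\sqrt n$ gives (ii). ∎

## B Proof of Theorem 3.2

In this appendix, $G$ denotes the disjoint union of the two inputs and $\chi$ its stable coloring. We identify colors with their vertex classes. The rings generate the cycle space of $G$ over $\mathbb F_2$. A vertex set is *small* if its members are pairwise within distance $\rho/2$ in $G$.

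An *$s$-chart at $x$* is a color-preserving isomorphism $G[\mathcal N_s(x)]\to G[\mathcal N_s(x')]$ taking $x$ to $x'$. It restricts to an $(s-d(x,y))$-chart at each $y$ in its domain. By stability, any two vertices of the same color are related by a $k$-chart.

### B.1 What a chart detects

**Lemma B.1.**

*(i) If $G-\{a,b\}$ has two components adjacent to both $a$ and $b$, then $\{a,b\}$ is small.*

*(ii) Suppose that $G\langle U\rangle$ is 2-connected and every component of $G-U$ has at most two neighbors. Then $G\langle U\rangle$ has a drawing in which all faces but at most one have small vertex sets.*

*(iii) Let $Z$ be small. Two neighbors of $Z$ in the same component of $G-Z$ are joined in that component by a path within distance $\rho/2$ of $Z$.*

*Proof.* (i) Let $C$ be one of the two components. Some cycle uses exactly one edge between $a$ and $C$. By parity, so does some ring, and that ring must leave $C$ through $b$.

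(ii) Realize each torso edge by an edge of $G$ or by a path through a component of $G-U$. This gives a subdivision inside one block, which inherits the drawing of that block. Every remaining part of the block attaches to just one of the chosen paths. Hence each face of the subdivision contains a face of the block that meets all of its vertices in $U$. At most one of these faces is unbounded.

(iii) We use the argument of Timár (2013). Let $P$ join the two neighbors $x,y$ in $G-Z$. Let $Q$ be a walk that steps from $x$ into $Z$, follows a shortest path to a neighbor of $y$ in $Z$, and steps to $y$. Write $P+Q$ as a sum of rings, and let $\Sigma$ be the sum of those that meet $Z$. Then $Q+\Sigma$ equals $P$ plus rings avoiding $Z$. It therefore avoids $Z$ and contains an $x$–$y$ path. It also lies within distance $\rho/2$ of $Z$. ∎

Call a face of a 3-connected component *short* if its vertex set is small, and *long* otherwise. By (ii), at most one face is long. In particular, the ends of every edge form a small set.

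**Lemma B.2.** *Let $\varphi$ be an $s$-chart at $x$ with $s\ge4\rho$, and put $B=\mathcal N_{s-3\rho}(x)$. For each 3-connected component $K$ containing $x$, there is a unique 3-connected component $K'$ such that $\varphi$ maps the vertices, edges, and short faces of $K$ inside $B$ onto those of $K'$ inside $\varphi(B)$.*

We then say that $\varphi$ *takes $K$ to $K'$*.

*Proof.* Put $B^+=\mathcal N_{s-2\rho}(x)$. Let $Z$ be a small set meeting $B^+$, and let $y,z\in B^+\setminus Z$. If $Z$ does not separate $y$ from $z$, take a $y$–$z$ walk in $B^+$ and bypass $Z$ using Lemma B.1(iii). The result lies in the domain of $\varphi$. Applying the same reasoning to $\varphi^{-1}$, we see that $Z$ separates $y,z$ if and only if $\varphi(Z)$ separates their images.

A minimal $y$–$z$ separator of size at most two meets $B^+$ and is small by Lemma B.1(i). Thus $\varphi$ preserves inseparability on $B^+$. The images of $x$ and three of its neighbors in $K$ therefore lie in a unique 3-connected component $K'$.

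The following descriptions now prove the lemma. A vertex belongs to $K$ exactly when it is inseparable from those four vertices. Two vertices of $K$ are adjacent exactly when they are adjacent in $G$ or satisfy the hypothesis of Lemma B.1(i). A small induced cycle $Z$ of $K$ is a face exactly when all its neighbors in $K$ lie in one component of $G-Z$. ∎

### B.2 The 3-connected case

Let $K,K'$ be 3-connected graphs drawn on spheres, with colors on vertices and labels on directed edges. Each has at most one face designated long, and all other faces are short.

A *flag* is a mutually incident triple of a vertex, an edge, and a face. The involutions $\sigma_0,\sigma_1,\sigma_2$ change only the vertex, the edge, and the face, respectively. Let $a_0(f)$ record the vertex color of $f$ and the label of its edge, directed away from that vertex. Define *views* recursively by

$$b_j(f)=\begin{cases}\big(\text{face length},\ (a_j(\gamma f))_{\gamma\in\langle\sigma_0,\sigma_1\rangle}\big)&\text{on a short face},\\ \big(\text{long},\ b_j(\sigma_2f)\big)&\text{on a long face},\end{cases}$$

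$$a_{j+1}(f)=(b_j(\gamma f))_{\gamma\in\langle\sigma_1,\sigma_2\rangle},$$

where $\gamma$ ranges over all words in the indicated involutions. Writing $\Rightarrow$ for "determines", we have

$$a_{j+1}(f)\Rightarrow b_j(f)\Rightarrow a_j(f),\qquad b_j(f)\Rightarrow b_j(\sigma_0f).\tag{1}$$

For $j\ge1$, the view $a_j(f)$ determines $a_j(\sigma_1f)$ and $a_j(\sigma_2f)$. On short faces, $b_j(f)$ determines $b_j(\sigma_1f)$.

Set $J=9t+32$. We call $K,K'$ *uniform* if any two vertices of the same color in $K\sqcup K'$ admit a bijection between their flags that commutes with $\sigma_1,\sigma_2$ and preserves $a_J$.

**Lemma B.3.** *Let $K,K'$ be uniform, and let $f,f'$ be flags of $K,K'$ with $a_J(f)=a_J(f')$. Declare at most two colors protected. After flips of $K$ along non-crossing cycles, there is a color- and label-preserving isomorphism to $K'$ taking the directed edge of $f$ to that of $f'$. Each flipped cycle has at most two colors, belongs to a tube of length $t$, and contains neither a protected vertex nor a neighbor of one.*

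*Proof.* By uniformity, the color of a vertex determines the cyclic sequence of its neighbors' colors, up to reversal. Since $K,K'$ are connected and share a color, they share all colors.

A *pair* is a set $\{S,T\}$ of adjacent colors, where $S=T$ is allowed. Its *multiplicities* are the number of $T$-neighbors of an $S$-vertex and the number of $S$-neighbors of a $T$-vertex. By planarity, one of them is at most 5.

**Step 1: Views rarely split.** Call $S$ *quiet at $j$* if $a_j\Rightarrow a_{j+1}$ on flags at $S$-vertices. We claim that each color fails to be quiet for at most three values $j\in[1,J-2]$.

At a vertex, the classes of flags with equal $a_j$ all have the same size, since $\langle\sigma_1,\sigma_2\rangle$ permutes them transitively. Fix a pair $\{S,T\}$, and let $n_j$ count the values of $a_j$ on flags at $S$ whose edge belongs to this pair. Then $n_j$ divides $n_{j+1}$, with equality exactly when $S$ is quiet at $j$. Moreover, $n_j\le10$ for $j<J$. This is immediate if the multiplicity at $S$ is at most 5. Otherwise, (1) shows that these values are determined by the at most ten values of $a_{j+1}$ at the other ends. The claim follows.

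Quietness also spreads. For $j\ge2$:

$$\text{if $S$ is quiet at $j-1,j,j+1$, then every adjacent color is quiet at $j$.}\tag{2}$$

Indeed, if the edge of a flag $g$ leads to $S$, then

$$a_j(g)\Rightarrow a_{j-1}(\sigma_0g)\Rightarrow a_{j+2}(\sigma_0g)\Rightarrow a_{j+1}(g).$$

The other flags at the vertex of $g$ are reached by $\sigma_1$ and $\sigma_2$.

Call a pair *smooth at $j$* if $b_j(g)\Rightarrow b_j(\sigma_2g)$ for flags on its edges. By (1), it suffices to check this at one end. A pair containing a quiet color is smooth, since there $b_j(g)\Rightarrow a_j(g)\Rightarrow a_{j+1}(g)\Rightarrow b_j(\sigma_2g)$. A pair with a multiplicity equal to 1 is also smooth, because at that end the vertex color determines the multiset $\{\!\{b_j(g),b_j(\sigma_2g)\}\!\}$.

**Step 2: Complicated pairs are close together.** If both multiplicities equal 2, the edges of the pair form disjoint cycles, and we call it a *cycle pair*. A cycle pair is *one-sided* if one of its colors $S$ is adjacent to a color $U$ outside the pair such that, on each of its cycles, all $S$–$U$ edges leave on the same side.

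It suffices to check this condition on one cycle. The condition at a vertex and its two neighbors on the cycle is visible in $a_2$, and hence depends only on the color of that vertex. For a one-sided pair, fix such a $U$. Then $a_2$ tells whether a flag on the cycle lies on the side of the $S$–$U$ edges.

A *net* is the subgraph of $K$ formed by one of the following:

1. a pair with both multiplicities at least 2 and one at least 3;
2. two distinct cycle pairs $\{S,T_1\}$ and $\{S,T_2\}$ whose edges alternate around the $S$-vertices;
3. a cycle pair that is not one-sided.

Its *center* is $S$ in case 2, and either of its colors otherwise. We claim that any two nets share a color.

Suppose that nets $N,N'$ do not. Choose a component $D$ of $N\cup N'$ such that all other components lie in a single face $\Omega$ of $D$. An innermost component has this property. By symmetry, assume $D\subseteq N$. A shortest path from $N$ to $N'$ begins with an $S$–$U$ edge, where $S$ is a color of $N$ and $U$ is not. Every $S$–$U$ edge begins a walk with the same color sequence as this path. Hence every such edge at $D$ enters $\Omega$.

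Mark an edge of $N$ if, at an end of color $S$, it bounds an angle of $N$ containing an $S$–$U$ edge. Marked edges of $D$ lie on $\Omega$. Each pair of $N$ has a marked edge, and incidence with a marked edge is visible in $a_2$. By uniformity, every vertex of $D$ lies on $\Omega$. This is impossible in each case:

1. An outerplanar graph has a vertex of degree at most 2, which excludes a pair with one color. If it is bipartite with minimum degree at least 2, then an end face of an end block contains two adjacent vertices of degree 2. This excludes a pair with two colors.
2. We may assume $T_2\ne S$. The two $T_2$-neighbors of an $S$-vertex then lie strictly on opposite sides of its $\{S,T_1\}$-cycle.
3. The cycle $D$ shows that the pair is one-sided.

This proves the claim. Let $S_0$ be the center of some net, or any color if there are no nets. Every center is within two steps of $S_0$ in the adjacency graph of colors.

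Call $j\in[3,9t+27]$ *good* if $S_0$ is quiet at $j-2,\dots,j+2$. At most 15 values are not good. At a good $j$, all centers are quiet by (2). Hence every pair is smooth, except possibly the cycle pairs belonging to no net. We call those pairs and their cycles *tame*. Tame pairs are one-sided, and tame cycles are edge-disjoint and do not cross.

**Step 3: The pieces between tame cycles are determined.** Fix a good $j$. Cut both spheres along all tame cycles, and close each new boundary with a face, called a *cap*. Each of $K,K'$ becomes a tree of spherical *pieces* whose faces are bounded by cycles.

Give an original flag $g$ the *type* $b_j(g)$. If $g$ lies on a cut, give the cap flag across its edge the type $(\mathrm{cap},b_j(g))$. For such a $g$, let $g^*$ be the flag at the same vertex and on the same side of the cycle, but on its other edge. The color, the pair, and the side determine the multiset

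$$\{\!\{b_j(g),b_j(g^*)\}\!\}.\tag{3}$$

Within the pieces, the type of a flag therefore determines the types of its images under $\sigma_0$ and $\sigma_2$, and also under $\sigma_1$ unless its face is long. For $\sigma_2$ this uses smoothness, and for $\sigma_1$ on caps it uses (3). The type also determines the degree of the vertex in its piece, through the cyclic sequence of neighbor colors.

We claim that whenever a flag of a piece $P$ of $K$ has the same type as a flag of a piece $P'$ of $K$ or $K'$, some type-preserving isomorphism $P\to P'$ takes the first to the second.

Root the tree of $K$ at the piece containing the long face, or arbitrarily if there is none. We argue from the leaves upward. Let $E$ be the cap of $P$ toward the root. For the root piece, let $E$ be the long face, or any face if there is none.

The length of every other face of $P$ is determined by its types. For short faces this holds by definition. For a cap toward a child, every cycle of the same pair borders a piece with a type in common with that child. By induction, all cycles of that pair have the same length.

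Applying $\sigma_2$ if necessary, assume that the given flag is outside $E$. Extend the map across $P\setminus E$ by following the involutions in both pieces. Types are preserved at every step. Since $P\setminus E$ is a disc, its closed sequences of adjacent flags are generated by the circuits around its faces, interior edges, and interior vertices. These circuits also close in $P'$, because lengths and degrees agree. So the extension is well defined.

Extend it to the flags of $E$ using $\sigma_2$. It commutes with $\sigma_0$ there, and with $\sigma_1$ because degrees agree. We obtain a branched covering of spheres of some degree $d$, ramified at most at the center of $E$, with index $e\le d$. The Riemann–Hurwitz formula gives $2=2d-(e-1)$. Thus $d=1$, proving the claim.

**Step 4: Reassembly.** Start from a type-preserving isomorphism between a piece of $K$ and a piece of $K$ or $K'$, and move outward through the tree. Suppose that a flag $g$ on a cut $Z$ has been mapped to $g'$. Let $h=\sigma_2g$ and $h'=\sigma_2g'$ in the uncut graphs. By (3), the type of $h$ equals that of $h'$ or that of $(h')^*$.

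In the first case, Step 3 maps the next piece in agreement with the previous one on $Z$. Otherwise, it maps the next piece so that the two maps differ on $Z$ by a reflection, and we flip the far side of $Z$. The first case always applies if the pair of $Z$ is smooth.

The resulting map between the trees is locally bijective, hence an isomorphism. Performing the flips, farthest first, combines the maps of the pieces into an isomorphism of the graphs.

**Step 5: The cuts form tubes.** Along a cap, (3) leaves at most two types at each color. The involution $\sigma_1$ exchanges them, and $\sigma_0$ acts bijectively on types. Hence $(\sigma_1\sigma_0)^2$ preserves types. By Step 3, rotating any cap of $P$ by two edges extends to a nontrivial element of the group $R(P)$ of automorphisms preserving types and orientation.

We use the classification of finite groups acting on the sphere with preservation of orientation (Gross & Tucker, 1987). A nontrivial cyclic group has exactly two points with nontrivial stabilizer, and it fixes both. For a non-cyclic group, such points form three orbits, each of size at least two.

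At most one piece of $K$ has a non-cyclic group. Otherwise, choose two such pieces $P_1,P_2$ at maximum distance in the tree. Some element of $R(P_2)$ moves the cap toward $P_1$. By Step 4 it extends to an automorphism of the tree. This sends $P_1$ to a non-cyclic piece at twice that distance from $P_1$, a contradiction.

Every other piece has at most two caps. Thus the tree consists of a central piece with paths attached, which we call *legs*. If all groups are cyclic, take an end piece as the center. The legs fall into at most three orbits, and legs in one orbit carry the same pairs by Step 4. The piece between two consecutive cuts of a leg has a cyclic group containing the two-edge rotations of both cuts. Consequently, any $t$ consecutive cuts of a leg form a tube.

The legs with fewer than $t$ cuts carry at most $3(t-1)$ pairs. Now choose a new good $j$ at which one color of each such pair is quiet, and such that the protected colors are quiet at $j-1,j,j+1$. This is possible, since at most

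$$15+9(t-1)+18=9t+24$$

of the $9t+25$ candidates are excluded. Repeat Steps 3 and 4 for this $j$, starting from $f\mapsto f'$. The cuts are the same as before, and smooth pairs are never flipped. So every flip lies in a tube of length $t$ and, by (2), avoids the protected vertices and their neighbors. ∎

### B.3 Reduction to the 3-connected case

Let $W$ be a union of color classes, and let $C$ be a component of $G-W$. Its *fragment* consists of $C\cup\partial C$ and all edges with an end in $C$. Its *collar* is the colored bipartite graph formed by the edges between $C$ and $\partial C$.

A *match* from $C$ to $C'$ is a color-preserving bijection of fragments that becomes an isomorphism after flips of the kind in Theorem 3.2, none of which moves an edge incident with $\partial C$. In particular, a match restricts to an isomorphism of collars. Call $W$ *reduced* if:

- **(a)** each $\partial C$ is small and has at most two vertices;
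- **(b)** whenever $x\in C$ and $x'\in C'$ have the same color, some match takes $x$ to $x'$.

The set $V(G)$ is reduced. We show that every nonempty reduced $W$ has a reduced proper subset. Then $\varnothing$ is reduced, so any two components of $G$ that share a color are matched, with one prescribed pair of vertices. Equal color multisets then pair off the components of the two inputs, which proves Theorem 3.2.

**Collars determine fragments.** Suppose that $\partial C\ne\varnothing$. Choose a *witness* $z\in C$ adjacent to $\partial C$, with exactly one neighbor there if possible. Let $\theta$ be an isomorphism from the collar of $C$ to that of $C'$, and let $\alpha$ be a match with $\alpha(z)=\theta(z)$. Such a match exists by (b).

If $z$ has one neighbor in $\partial C$, then $\alpha$ agrees with $\theta$ on $\partial C$. Otherwise the two vertices of $\partial C$ have the same neighbors in $C$, and we may exchange their images if needed. Thus:

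$$\text{$\alpha$ can be made to agree with $\theta$ on $\partial C$ without changing it on $C$.}\tag{4}$$

Let $T=G\langle W\rangle$. Label each ordered small pair $(a,b)$ in $W$ by whether $ab\in E(G)$ and by the multiset of collar types of components with boundary $\{a,b\}$, with $a$ and $b$ distinguished.

An $s$-chart $\varphi$ preserves $T$ and these labels within distance $s-3\rho$ of its center. Indeed, by Lemma B.1(iii), the collar vertices in $C$ are connected inside $C$ near $\partial C$. Their images therefore lie in one component $C'$ of $G-W$, with $\varphi(\partial C)\subseteq\partial C'$. The same argument for $\varphi^{-1}$ shows that the collars correspond exactly. In particular, $\chi(a)$ determines the multiset of collar types of components with boundary $\{a\}$.

**The induction step.** We will find a nonempty union of color classes $X\subseteq W$ such that every component $A$ of $T[X]$ has the following properties. Here $\partial_TA$ is its boundary in $T$.

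- **(c)** The set $\partial_TA$ is small and has at most two vertices.
- **(d)** Let $\varphi$ be a $(k-\rho)$-chart at $y\in A$, let $A'$ be the component containing $\varphi(y)$, and let $b$ be $y$ or a $T$-neighbor of $y$. Some color-preserving bijection $A\cup\partial_TA\to A'\cup\partial_TA'$ agrees with $\varphi$ on $y,b$ and is an isomorphism on the labeled edges meeting $A$, after flips as in Theorem 3.2 that move no edge at $\partial_TA$.

These properties imply that $W\setminus X$ is reduced. Each new component consists of some $A$ together with the old components adjacent to it, so (c) gives (a). A bijection as in (d) extends to a match by pairing old components with isomorphic collars and applying (4). This gives (b) for $x\in X$.

Now let $x$ lie in an old component $C$ adjacent to $X$. Take an old match $\alpha$ with $\alpha(x)=x'$, a witness $z$ of $C$, and a $k$-chart $\varphi$ taking $z$ to $\alpha(z)$. By (4), assume that $\alpha$ and $\varphi$ agree on $\partial C$. Write $\partial C=\{y,b\}$ with $y\in X$, allowing $b=y$. Since $d(z,y)\le\rho$, we can apply (d) and extend the resulting bijection, using $\alpha$ on $C$. This proves (b). It remains to find $X$.

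**Case 1: Some vertex has degree at most 1 in $T$, or has degree 2 and is not a cut vertex of $T$.** Let $X$ be its color class. Charts preserve this condition by Lemma B.1(iii), so it holds throughout $X$. If the degree is at most 1, then $A\cup\partial_TA$ is a vertex or an edge of $T$. If the degree is 2, it spans a path or cycle in a block of $T$ and lies on two faces of that block. By (a) and Lemma B.1(ii), it is small in either case. Hence (c) holds, and $\varphi$ itself gives (d).

**Case 2: There is no such vertex.** Choose an inclusion-minimal nonempty connected set $A_0$ in $T$ such that $M=\partial_TA_0$ is either empty, or has at most two vertices and is also the boundary of another component of $T-M$. Such sets exist, because components of $T$ qualify. Let $Q$ be $T[A_0\cup M]$ with $M$ made a clique.

Suppose that $Q$ has a separating set of size at most two, and take a minimal one. Since $M$ is a clique, one of the resulting components avoids $M$. That component is a smaller choice of $A_0$, a contradiction. Also, $Q$ has at least four vertices, since otherwise Case 1 applies. Therefore $Q$ is a 3-connected component of $G$.

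Call $y\in W$ *plain* if its $T$-neighbors are exactly its neighbors in some 3-connected component. That component is unique, and we denote it by $K(y)$. All vertices of $A_0$ are plain. No vertex of $M$ is plain, because it has at least two $T$-neighbors in $Q$ and one outside $Q$. By Lemma B.2, being plain depends only on the color.

Let $X$ be the union of the colors on $A_0$. For $y\in X$, call the vertices of $K(y)$ outside $X$ its *terminals*. A chart from a vertex of $A_0$ to $y$ takes $Q$ to $K(y)$. Hence each vertex within two edges of $y$ in $K(y)$ is either a vertex $w\in X$ with $K(w)=K(y)$, or a terminal adjacent to such a vertex. By connectivity, this holds throughout $K(y)$.

Put $r=(5t+19)\rho$, so that

$$J\rho/2\le r-3\rho,\qquad 2r\le k-\rho.$$

Call vertices $z\in K(y)$ and $z'\in K(y')$ *$s$-equivalent* if an $s$-chart at $z$ takes $z$ to $z'$ and $K(y)$ to $K(y')$. Every terminal is $(k-\rho)$-equivalent to a vertex of $M$ in $Q$. In each $K(y)$, recolor the terminals by their $r$-equivalence classes and keep the colors on $X$. There are at most two terminal colors.

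We verify that any two of the components $K(y)$ are now uniform. A $2r$-chart taking one to another preserves the new colors within distance $r$ of its center. Such a chart relates any two equally colored vertices of $X$. It also relates any two equally colored terminals, unless $M$ consists of two $r$-equivalent vertices. In that exceptional case all terminals have one color, so the $r$-charts relating them already preserve the new colors.

The view $a_J$ depends only on the labeled edges, colors, and short faces within distance $J\rho/2$. Here the short faces at a vertex determine its cyclic order, since at most one face is long. Lemma B.2 therefore gives uniformity.

Apply Lemma B.3 with the terminal colors protected. Comparing $Q$ with $K(y)$ shows that $K(y)$ has at most two terminals, which are adjacent if there are two. Removing them leaves a connected graph, which is the component $A$ of $T[X]$ containing $y$. This proves (c).

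Finally, a $(k-\rho)$-chart at $y$ preserves $a_J$ on the flags at $y$. Apply Lemma B.3 to a flag at $y$ on the edge $yb$ and its image, or to any flag at $y$ if $b=y$. This proves (d) and completes the proof of Theorem 3.2. ∎

## C Proof of Theorem 3.3

To show indistinguishability, it suffices to color both graphs so that the colors refine the features, the color multisets agree, and equally colored vertices have isomorphic colored $k$-balls. By induction on the rounds, the test never splits a class of such a coloring.

Suppose first that $t\le25$, so that $k\le\rho/5\le(\rho-3)/2$. Compare two $(\rho-1)$-cycles joined by an edge with two $\rho$-cycles sharing an edge, using constant features. Neither graph has a 3-connected component. Color each vertex by its distance to the nearest vertex of degree 3. The class sizes agree, and the color of a vertex determines the colors of its neighbors. Both graphs have girth at least $2k+2$, so their $k$-balls are trees and are determined by the color of the root.

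Now let $t\ge26$, and put $q=\lfloor\rho/2\rfloor-1$ and $L=\lfloor(t-12)/2\rfloor$. Then $qL\ge t\rho/20\ge2k$. Take three paths with vertices $(i,h)$, where $i\in\mathbb Z_3$ and $0\le h\le qL$. Add a triangle at every level $h$ divisible by $q$.

Orient each end triangle cyclically. For each of its arcs $u\to v$, add a path $u,p,p',v$, and join the six new vertices to a new hub. Let the features record the level of each path vertex, and the end and the role ($p$, $p'$, or hub) of each added vertex. In $G^+$ the two orientations agree, and in $G^-$ they are opposite.

Both graphs are planar, with faces of length at most $2q+2\le\rho$. Suppressing vertices of degree 2 leaves a simple graph with $6L+33$ edges. There are thus at most $2L+11<t$ edge-disjoint cycles, so there is no tube of length $t$.

An isomorphism $G^+\to G^-$ would permute the three paths. One end forces this permutation to be even and the other forces it to be odd, so none exists.

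In each graph, the rotation $i\mapsto i+1$ is transitive on every feature class. Deleting the added vertices at either end makes the two graphs isomorphic, through the identity or through $i\mapsto-i$. Since $qL\ge2k$, no $k$-ball contains added vertices from both ends. The features themselves therefore form the required coloring. ∎
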